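\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\m}{{\bf m}}
\newcommand{\vol}{{\rm vol}}

\begin{document}
\title{Sharp bounds on the Wasserstein regularization path to a barycenter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the regularized minimizers $\mu_\epsilon$ of Kim and Pass approach the canonical barycenter $B(\mu)$ of a probability measure $\mu$. Take normalized volume as the reference measure. On a closed $n$-manifold of nonnegative sectional curvature, we show that the path $\epsilon\mapsto\mu_\epsilon$ has quadratic variation at most $(n+1)W_2^2(\vol,B(\mu))$, and we construct measures on the round sphere which show that $n+1$ is optimal in every dimension. On round spheres of dimension at least two, further examples show that the exponent $2$ is optimal, that there is no rate of convergence, and that our bound $o(\sqrt{\log(1/\epsilon)})$ on the $W_1$-length of the path is sharp. On these spheres we also find the optimal variation exponent for reference measures with a density in $L^q$.
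\end{abstract}

\section{Introduction}
In this paper, we determine how far the convergence theorem behind the Wasserstein regularized barycenter can be made quantitative. Throughout, $X$ is a closed connected Riemannian manifold of dimension $n$ and diameter $D$, and $\vol$ is its volume, normalized to have mass one. The reference measure $\m$ is a probability measure, absolutely continuous with respect to $\vol$. We write $P(X)$ for the Borel probability measures on $X$, $W_p$ for the Wasserstein distance of order $p$, and $\Sn$ for the round unit sphere.

The barycenters of $\mu\in P(X)$ form the set $b(\mu)$ of minimum points of the Fr\'echet function
\[
f_\mu(y)=\int_X d^2(x,y)\,d\mu(x).
\]
To obtain a single object from this set, Kim and Pass \cite{KP} consider the unique minimizer $\mu_\epsilon$ of
\begin{equation}\label{eq:F}
\nu\mapsto\int_X f_\mu\,d\nu+\epsilon W_2^2(\m,\nu).
\end{equation}
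Their main theorem says that $\mu_\epsilon$ converges, as $\epsilon\to0$, to the measure $B(\mu)$ on $b(\mu)$ nearest to $\m$. We put $\mu_0=B(\mu)$ and $\mu_\infty=\m$, and call $(\mu_\epsilon)_{0\le\epsilon\le\infty}$ the \emph{regularization path}. The proof in \cite{KP} uses compactness, and gives no information on the speed of convergence or on how much the path can oscillate.

For the Tikhonov regularization of a \emph{convex} function on a Hilbert space, much more is known. The squared increments of the path add up to at most the squared distance between its endpoints; see \cite[Lemma 2.2]{Sh} for a recent form of this classical fact. The path can nevertheless have infinite length, by examples of Torralba \cite{To} and of Bolte and Pauwels \cite{BP}. These results do not apply to the nonconvex function $f_\mu$. Moreover, they concern the motion of one point, while a lower bound for a Wasserstein distance must hold for every coupling. As for Fr\'echet functions, degenerate minima on spheres were constructed by Eltzner and Huckemann \cite{EH} and Eltzner \cite{E}, and Huckemann and Lytchak \cite{HL} recently showed that nonunique barycenters are dense on every closed manifold. We know of no earlier estimate, from above or below, for the variation of the path $\mu_\epsilon$.

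Our main theorem (Theorem \ref{thm:main}) identifies the exact replacement for the convex inequality. If $X$ has nonnegative sectional curvature and $\m=\vol$, then
\[
\sum_k W_2^2(\mu_{\epsilon_k},\mu_{\epsilon_{k+1}})\le (n+1)\,W_2^2(\vol,B(\mu))
\]
for every $\mu$ and every decreasing sequence $\epsilon_k$, and on $\Sn$ no smaller constant will do. The inequality is an adaptation of Cartan's energy argument for increasing sequences of potentials \cite{Ca}. Most of the work goes into the example. In it the mass sits on an array of parallel segments, which retract in turn and so pass mass back and forth in all $n$ directions.

We then show that the inequality is optimal in several other respects. Let $X=\Sn$ with $n\ge2$ and $\m=\vol$. Along any sufficiently lacunary sequence $\epsilon_k$, the increments can eventually dominate any given square summable sequence. This holds even in $W_1$, and even if $\mu$ has a smooth positive density and only one barycenter (Theorem \ref{thm:l2}). In particular, there is no rate of convergence (Corollary \ref{cor:rate}). The $W_1$-length of the path over $[\epsilon,1]$ is $o(\sqrt{\log(1/\epsilon)})$, and this is sharp (Theorem \ref{thm:length}), whereas on the circle the length is bounded (Proposition \ref{prop:circle}). Finally, if $\m$ is only assumed to have a density in $L^q$, $q>1$, the optimal variation exponent in $W_p$ on these spheres is $\max\{2,pq/(q-1)\}$. For general absolutely continuous $\m$, as allowed in \cite{KP}, the increments can tend to zero arbitrarily slowly (Theorem \ref{thm:rough}).

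Section \ref{S:main} contains the proof of the main theorem and the tools for building examples, and Section \ref{S:further} uses these tools to prove the remaining results.

\section{The regularization path $\mu_\epsilon$: quadratic variation and its sharp constant.}\label{S:main}
We begin by describing the path in terms of maps. Let $U:X\to[0,\infty]$ be lower semicontinuous and not identically infinite, and let $w(x)=\min_y\{d^2(x,y)+U(y)\}$. By McCann \cite{Mc}, $w$ is Lipschitz. Wherever it is differentiable, hence almost everywhere, the minimizing point $T^U(x)$ is unique and
\begin{equation}\label{eq:McCann}
T^U(x)=\exp_x\big(-\tfrac12\nabla w(x)\big),\qquad |\nabla w(x)|=2d(x,T^U(x)).
\end{equation}
If $U$ is zero on a closed set $S$ and infinite elsewhere, $T^U$ is the nearest point projection, which we denote by $P_S$.

Given $\mu$, put $V=f_\mu-\min f_\mu$. For $0\le t<\infty$, let $w_t$ and $T_t$ correspond to $U=tV$, and let $w_\infty=d^2(\cdot,b(\mu))$ and $T_\infty=P_{b(\mu)}$. These objects do not depend on $\m$. Note that $w_0=0$ and that $w_t$ is nondecreasing in $t$. We have
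\begin{equation}\label{eq:path}
\mu_{1/t}=(T_t)_\#\m\quad(0\le t\le\infty),\qquad W_2^2(\m,B(\mu))=\int w_\infty\,d\m .
\end{equation}
Indeed, any plan $\gamma$ with first marginal $\m$ satisfies $\int (d^2(x,y)+tV(y))\,d\gamma\ge\int w_t\,d\m$, with equality for $\gamma=(Id,T_t)_\#\m$. This identifies the minimizer of \eqref{eq:F}. The statements for $t=\infty$ are \cite[Corollary 3.2]{KP}.

All our examples will belong to the following class.

\begin{definition}[Nearly uniform measures]
A measure $\mu\in P(\Sn)$ is \emph{nearly uniform} if it has a $C^\infty$ density with respect to $\vol$, with values in $[\frac12,\frac32]$.
\end{definition}

\begin{theorem}[Sharp quadratic variation]\label{thm:main}
Let $\m=\vol$. If $X$ has nonnegative sectional curvature, then for all $\mu\in P(X)$ and all $\infty\ge\epsilon_1>\epsilon_2>\dots\ge0$,
\begin{equation}\label{eq:main}
\sum_k W_2^2(\mu_{\epsilon_k},\mu_{\epsilon_{k+1}})\le (n+1)\,W_2^2(\vol,B(\mu)).
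\end{equation}
Conversely, for every $n\ge1$ and $C<n+1$, there are a nearly uniform $\mu\in P(\Sn)$ and finitely many $\epsilon_1>\epsilon_2>\dots>0$ for which the sum exceeds $C\,W_2^2(\vol,B(\mu))$.
\end{theorem}

We need three lemmas. The first holds on any $X$. Choose $\kappa\ge0$ so that the sectional curvature is at least $-\kappa$, and set
\[
\Lambda=\frac{\sinh(\sqrt\kappa D)}{\sqrt\kappa D},\qquad N=1+(n-1)\sqrt\kappa D\coth(\sqrt\kappa D),
\]
with $\Lambda=1$ and $N=n$ when $\kappa=0$.

\begin{lemma}[Energy estimate]\label{lem:energy}
For $0\le t_1<t_2<\dots\le\infty$,
\[
\sum_k\int d^2(T_{t_k},T_{t_{k+1}})\,d\vol\le\Lambda^2(N+1)\int w_\infty\,d\vol .
\]
\end{lemma}
\begin{proof}
The exponential map of the model plane of curvature $-\kappa$ is $\Lambda$-Lipschitz on the ball of radius $D$. So \eqref{eq:McCann} and Toponogov's hinge comparison \cite{Pe} give
\begin{equation}\label{eq:hinge}
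d(T_s,T_t)\le\tfrac\Lambda2|\nabla w_t-\nabla w_s|\quad\hbox{a.e.}
\end{equation}
The functions $d^2(\cdot,y)$ are semiconcave, uniformly in $y$ \cite{CMS}. Hence $w_s$ is semiconcave, and its distributional Laplacian is a measure with nonpositive singular part. At a point $x$ of twice differentiability, $w_s$ is touched from above by $d^2(\cdot,T_s(x))$ plus a constant, so Laplacian comparison in the barrier sense \cite{Pe} gives $\Delta w_s(x)\le2N$. Thus $\Delta w_s\le2N$ in distributions.

For $s<t$, test this inequality with the Lipschitz function $u=w_t-w_s\ge0$. We find
\begin{align*}
\frac14\int|\nabla u|^2d\vol&=\frac14\int\big(|\nabla w_t|^2-|\nabla w_s|^2\big)d\vol-\frac12\int\langle\nabla u,\nabla w_s\rangle\,d\vol\\
&\le E(t)-E(s),
\end{align*}
where $E(t)=\int(\frac14|\nabla w_t|^2+Nw_t)\,d\vol$. So $E$ is nondecreasing, with $E(0)=0$ and $E(\infty)=(N+1)\int w_\infty\,d\vol$. Now sum and use \eqref{eq:hinge}.
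\end{proof}

The second lemma, a standard inversion by spherical harmonics, lets us prescribe $V$ on the sphere.

\begin{lemma}[Prescribing the Fr\'echet function]\label{lem:frechet}
There is $c_*=c_*(n)>0$ such that every $V\in C^\infty(\Sn)$ with $\|V\|_{C^{2n+4}}\le c_*$ differs by a constant from $f_\mu$, for some nearly uniform $\mu$.
\end{lemma}
\begin{proof}
Let $\mathcal K\rho(y)=\int d^2(x,y)\rho(x)\,d\vol(x)$. With $u=(1-\langle x,y\rangle)/2\in[0,1]$, we have the uniformly convergent series
\[
d^2(x,y)=4\arcsin^2\sqrt u=\sum_{j\ge1}\gamma_ju^j,\qquad \gamma_j=\frac{2\cdot4^j}{j^2\binom{2j}{j}}\ge\frac2{j^2}.
\]
Put $\alpha=n/2$. For fixed $y$, the variable $u$ has the law ${\rm Beta}(\alpha,\alpha)$. By the Funk--Hecke and Rodrigues formulas \cite{AH}, the kernel $u^j$ multiplies spherical harmonics of degree $\ell$ by the expectation of
\[
u^j\cdot\frac{\Gamma(\alpha)}{\Gamma(\ell+\alpha)}[u(1-u)]^{1-\alpha}\frac{d^\ell}{du^\ell}[u(1-u)]^{\ell+\alpha-1}.
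\]
After $\ell$ integrations by parts, this expectation becomes
\[
(-1)^\ell\,\frac{\Gamma(n)\Gamma(j+\alpha)}{\Gamma(\alpha)\Gamma(j+n)}\prod_{i=0}^{\ell-1}\frac{j-i}{j+n+i}.
\]
It vanishes for $j<\ell$ and has sign $(-1)^\ell$ otherwise, so there is no cancellation in the sum over $j$. For $\ell\ge1$ and $j=2\ell^2$, each factor of the product is at least $\exp(-(n+2\ell)/\ell^2)$, so the product is at least $e^{-n-2}$. The eigenvalue of $\mathcal K$ in degree $\ell\ge1$ therefore has modulus at least $c(n)\ell^{-n-4}$.

It follows that $\mathcal K\rho=V-\int V d\vol$ has a smooth solution of mean zero, with $\|\rho\|_\infty\le C\|\rho\|_{H^n}\le C'\|V\|_{H^{2n+4}}$. As $\mathcal K1$ is constant, we can take $\mu=(1+\rho)\vol$.
\end{proof}

\begin{lemma}[Following nested sets]\label{lem:nested}
Let $S_1\supseteq S_2\supseteq\cdots$ be nonempty closed subsets of $\Sn$, let $1\le p<\infty$, and let $\eta_k>0$. There are a nearly uniform $\mu$ with $b(\mu)=\bigcap_kS_k$ and a sequence $\epsilon_k\downarrow0$ such that
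\[
W_p\big(\mu_{\epsilon_k},(P_{S_k})_\#\m\big)\le\eta_k\quad\hbox{for all $k$.}
\]
\end{lemma}
\begin{proof}
Take smooth functions $g_k:\Sn\to[0,1]$ with zero sets $S_k$. Suppose that $U$ is continuous, that $U\ge g_k/\lambda$ everywhere, and that $U\le\lambda$ on $S_k$. Then
\[
d^2(x,T^U(x))+g_k(T^U(x))/\lambda\le d^2(x,S_k)+\lambda .
\]
So $T^U\to P_{S_k}$ almost everywhere along any sequence of such functions with $\lambda\to0$. By dominated convergence, there is $\lambda_k\in(0,\frac12)$ such that $\int d^p(T^U,P_{S_k})\,d\m\le\eta_k^p$ for every such $U$ with $\lambda=\lambda_k$.

Choose $c_k>0$ inductively with $c_{k+1}\le\lambda_k^2c_k/2$ and $c_k\|g_k\|_{C^{k+2n+4}}\le2^{-k}c_*$. Then $V=\sum c_kg_k$ is smooth and nonnegative, and has zero set $\bigcap S_k$. Let $\mu$ be given by Lemma \ref{lem:frechet}, and put $\epsilon_k=\lambda_kc_k$. We have $V/\epsilon_k\ge g_k/\lambda_k$ everywhere, while on $S_k$ we have $V/\epsilon_k\le\sum_{j>k}c_j/\epsilon_k\le\lambda_k$. The claim follows from \eqref{eq:path}.
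\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Inequality \eqref{eq:main} follows from \eqref{eq:path} and Lemma \ref{lem:energy} with $\kappa=0$. For the converse, consider a finite chain $S_1\supseteq\dots\supseteq S_I$ of nonempty proper closed sets, and put
\begin{equation}\label{eq:ratio}
\mathcal R=\frac{\sum_{i<I}W_2^2(\nu_i,\nu_{i+1})}{\int d^2(x,S_I)\,d\vol(x)},\qquad \nu_i=(P_{S_i})_\#\vol .
\end{equation}
By Lemma \ref{lem:nested}, applied with $S_k=S_I$ for $k\ge I$, it suffices to find a chain in $\Sn$ with $\mathcal R>C$. We first find one in a flat torus.

\paragraph*{Step 1:}
We define the chain. Fix $H>0$, and let $\T=\R^n/((2\Z)^{n-1}\times4H\Z)$. For $\alpha,\beta\in\{0,1\}$ and $0<s\le H$, let
\begin{align*}
L_\alpha&=\Big\{z\in\Z^{n-1}:\sum z_i\equiv\alpha \bmod 2\Big\},\\
A_{\alpha\beta}(s)&=L_\alpha\times\{y\in\R: d(y,2H\beta+4H\Z)\le H-s\}.
\end{align*}
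Thus $A_{\alpha\beta}(s)$ is a family of parallel segments, which shrink as $s$ increases. The sets of the chain have the form $\bigcup_{\alpha,\beta}A_{\alpha\beta}(s_{\alpha\beta})$.

Let $h=H/J$, where the integer $J$ is so large that $\delta:=4Hh<1$. Start with all $s_{\alpha\beta}=h$. For $s=h,2h,\dots,H-h$, perform a \emph{round} of four \emph{moves}, each of which raises one of the $s_{\alpha\beta}$ from $s$ to $s+h$. The last set is $S_I=\Z^{n-1}\times2H\Z$, so
\begin{equation}\label{eq:denominator}
\int_\T d^2(x,S_I)\,d\vol=\frac{H^2}3+\frac{n-1}{12}.
\end{equation}
When $n=1$, only $\alpha=0$ occurs and a round has two moves.

\paragraph*{Step 2:}
We estimate the cost of a move, first for $n\ge2$. For $x=(x',x_n)$, put
\[
\xi=d^2(x',L_1)-d^2(x',L_0),\qquad \tau=d(x_n,4H\Z)-H .
\]
Under $\vol$ these variables are independent, and $\tau$ is uniform on $[-H,H]$. If $z$ is the integer point nearest to $x'$, then $\xi=\pm(1-2\|x'-z\|_\infty)$, with the sign given by the parity of $z$. So $\xi$ has density $\frac{n-1}2(1-|\xi|)^{n-2}$ on $[-1,1]$.

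Say that $x$ has type $(\alpha,\beta)$ if it projects to $A_{\alpha\beta}(s_{\alpha\beta})$. The type is the pair which minimizes
\begin{equation}\label{eq:type}
\alpha\xi+\big(s_{\alpha\beta}+(-1)^\beta\tau\big)_+^2 .
\end{equation}
During a round all $s_{\alpha\beta}$ lie in $\{s,s+h\}$, so changing $\alpha$ changes the second term by at most $\delta$.

Translations permute the four families transitively, so we may assume that the move raises $s_{01}$. Only points of type $(0,1)$ can then change type. We examine two regions.

If $h<\tau<s$, then $\beta=1$ is optimal in \eqref{eq:type}, both before and after the move. The type is $(0,1)$ when $\xi$ exceeds $(s_{01}-\tau)^2-(s_{11}-\tau)^2$, and is $(1,1)$ when $\xi$ is smaller. This threshold stays in $[-\delta,\delta]$ and rises by at least $2h(s-\tau)$. Hence the mass carried by the segments with $\alpha=0$ drops by at least
\begin{equation}\label{eq:lateral}
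\frac{n-1}2(1-\delta)^{n-2}\int_h^s2h(s-\tau)\frac{d\tau}{2H}=(n-1)(1-\delta)^{n-2}\frac{h(s-h)^2}{4H}.
\end{equation}

If $\xi>\delta$, then $\alpha=0$ is optimal, and $\beta=1$ exactly when $\tau>(s_{01}-s_{00})/2$. This threshold rises by $h/2$. Hence the mass carried by the segments with $\beta=1$ drops by at least
\begin{equation}\label{eq:vertical}
\frac{(1-\delta)^{n-1}}2\cdot\frac h{4H}.
\end{equation}

Now if $y\in A_{\alpha\beta}(s)$ and $y'\in A_{\alpha'\beta'}(s)$, then
\[
d^2(y,y')\ge{\bf 1}_{\alpha\ne\alpha'}+4s^2\,{\bf 1}_{\beta\ne\beta'}.
\]
So \emph{every} coupling of the measures before and after the move costs at least \eqref{eq:lateral} plus $4s^2$ times \eqref{eq:vertical}. The four moves of the round therefore contribute at least
\[
(n+1)(1-\delta)^{n-1}\frac{h(s-h)^2}{H}
\]
to the numerator of \eqref{eq:ratio}. This bound also holds for $n=1$, where each of the two moves transfers mass $h/4H$ across a gap of width at least $2s$.

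As $J\to\infty$, the sum of these bounds over all rounds tends to $(n+1)H^2/3$. By \eqref{eq:denominator}, we obtain $\mathcal R>C$ on $\T$ by taking first $H$ and then $J$ large. Fix such a chain.

\paragraph*{Step 3:}
We transfer the chain to a sphere. The ratio \eqref{eq:ratio} is unchanged if the metric or the measure is multiplied by a constant, so we may use any radius and any multiple of the area measure.

Regard the $S_i$ as periodic subsets of $\R^n$, and let $Q=(-R,R)^n$. Let $\Sigma\subset\R^{n+1}$ be the centered sphere of radius $\varrho>\sqrt nR$, with its area measure divided by $(2R)^n$, which we call $\lambda$. Let $\Pi:\Sigma\to\R^n$ be the orthogonal projection, and let $\tilde Q$ be the part of the upper hemisphere lying over $Q$. Define
\[
\tilde S_i=\Pi^{-1}(S_i)\cup(\Sigma\setminus\tilde Q),\qquad\tilde\nu_i=(P_{\tilde S_i})_\#\lambda .
\]
Fix a Lipschitz function $\chi:(-1,1)^n\to[0,1]$ with compact support and mean value $\bar\chi$. Put $\tilde\chi=\chi(\Pi/R)$ on $\tilde Q$ and $\tilde\chi=0$ elsewhere. In what follows, limits are taken first as $\varrho\to\infty$ and then as $R\to\infty$.

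As $\varrho\to\infty$, distance and area over $\overline Q$, read in the chart $\Pi$, converge to the Euclidean ones. So $P_{\tilde S_i}$ converges almost everywhere in $Q$ to the Euclidean projection onto $S_i\cup(\R^n\setminus Q)$. That projection moves points by at most ${\rm diam}\,\T$, and it agrees with $P_{S_i}$ at points of $Q$ farther than ${\rm diam}\,\T$ from $\partial Q$. By periodicity, for every continuous function $\phi$ on $\T$,
\begin{align}
\lim\int\tilde\chi\,(\phi\circ\Pi)\,d\tilde\nu_i&=\bar\chi\int_\T\phi\,d\nu_i,\label{eq:lim1}\\
\lim\int d^2(x,\tilde S_I)\,d\lambda&=\int_\T d^2(x,S_I)\,d\vol.\label{eq:lim2}
\end{align}

\paragraph*{Step 4:}
It remains to check that the mass outside $\tilde Q$ offers no cheaper way of transporting. By Kantorovich duality \cite{V}, there are continuous functions $\phi,\psi$ on $\T$ with $\phi(y)+\psi(z)\le d_\T^2(y,z)$ and $\int\phi\,d\nu_i+\int\psi\,d\nu_{i+1}=W_2^2(\nu_i,\nu_{i+1})$. The map $\Pi$ is $1$-Lipschitz, and $\tilde\chi$ has Lipschitz constant $O(1/R)$. So for $y,z\in\Sigma$,
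\[
\tilde\chi(y)\phi(\Pi y)+\tilde\chi(z)\psi(\Pi z)\le d^2(y,z)+\frac{C'}R\,d(y,z)\,{\bf 1}_{\{y\in\tilde Q\text{ or }z\in\tilde Q\}},
\]
with $C'$ independent of $R$ and $\varrho$.

Integrate this against an optimal plan from $\tilde\nu_i$ to $\tilde\nu_{i+1}$, and write $\tilde W=W_2(\tilde\nu_i,\tilde\nu_{i+1})$. The set in the indicator has mass at most $2\lambda(\tilde Q)$, which is at most $4$ for large $\varrho$. By Cauchy--Schwarz, the integral of the right side is at most $\tilde W^2+2C'\tilde W/R$. So \eqref{eq:lim1} gives
\[
\liminf\tilde W^2\ge\bar\chi\,W_2^2(\nu_i,\nu_{i+1}).
\]
We may take $\bar\chi$ as close to $1$ as we like. With \eqref{eq:lim2}, this shows that the chain $\tilde S_i$ has $\mathcal R>C$ for suitable $R$ and $\varrho$.
\end{proof}

\begin{remark}[Number of oscillations]
Under the hypotheses of \eqref{eq:main}, there are at most $(n+1)D^2/a^2$ disjoint parameter intervals across which the path moves by $a$ or more in $W_2$. This bound is uniform in $\mu$, although the endpoint $B(\mu)$ can depend discontinuously on $\mu$ \cite[Remark 2.3]{KP}.
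\end{remark}

\section{Further properties of $\mu_\epsilon$.}\label{S:further}
We now turn from the constant in \eqref{eq:main} to the exponent. Lemma \ref{lem:nested} gives no control on the parameters $\epsilon_k$, so we use a more explicit construction. It is based on nested polygons, a device also used for convex counterexamples in \cite{BP}.

\begin{theorem}[Characterization of the increments]\label{thm:l2}
Let $X=\Sn$ with $n\ge2$, and let $\m=\vol$. There is $K=K(n)>1$ such that, for any positive sequence with $\epsilon_{k+1}\le\epsilon_k/K$ and any numbers $a_k\ge0$, the following are equivalent.
\begin{enumerate}
\item $\sum_ka_k^2<\infty$.
\item Some $\mu\in P(\Sn)$ satisfies $W_2(\mu_{\epsilon_k},\mu_{\epsilon_{k+1}})\ge a_k$ for all large $k$.
\item Some nearly uniform $\mu$ with exactly one barycenter satisfies $W_1(\mu_{\epsilon_k},\mu_{\epsilon_{k+1}})\ge a_k$ for all large $k$.
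\end{enumerate}
\end{theorem}
\begin{proof}
The third statement implies the second, and the second implies the first by Theorem \ref{thm:main}. Assume the first.

Write points of $\Sn$ as $x=(x_0,\zeta,x'')\in\R\times\mathbb C\times\R^{n-2}$, and let $o=(1,0,0)$. Choose $c=c(n)\in(0,\frac14)$ so that $G=\{|\zeta|\ge2c\}$ has volume at least $\frac34$. Set $L=2\pi/\sin c$ and $K=40(L+2)/c$.

\paragraph*{Step 1:}
We construct the polygons. Take a square summable sequence $a_k'\ge1/k$ with $a_k=o(a'_k)$, and put $\bar a_k=\sum_j2^{-|k-j|}a_j'$. Then $\bar a_k\ge a_k'$ is square summable, and $\frac12\le\bar a_{k+1}/\bar a_k\le2$. Define
\[
r_k=\Big(\sum_{j\ge k}\bar a_j^2\Big)^{1/2},\qquad h_k=r_k-r_{k+1}=\frac{\bar a_k^2}{r_k+r_{k+1}}.
\]
We only use indices $k\ge k_0$, where $k_0$ is large and in particular $r_{k_0}\le c/2$. Since $r_k^2=\bar a_k^2+r_{k+1}^2\le5r_{k+1}^2$, we have
\begin{equation}\label{eq:h}
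h_{k+1}\le9h_k,\qquad h_k\ge\frac{\bar a_k^2}{2r_k}\ge k^{-2}.
\end{equation}
Let $N_k$ be the least power of $2$ with $N_k^2\ge\pi^2r_k/(ch_k)$, and let $M_k=\max\{N_k,N_{k+1}\}$. Then $4\le M_k\le r_k/(c'\bar a_k)$ for some $c'=c'(n)>0$. Put $\theta_{k_0}=0$ and $\theta_{k+1}=\theta_k+\pi/M_k$, and define
\[
Z_k=\Big\{(\cos r_k,e^{i\theta}\sin r_k,0):\theta\in\theta_k+\tfrac{2\pi}{N_k}\Z\Big\},\qquad Z=\{o\}\cup\bigcup_{k\ge k_0}Z_k .
\]
The set $Z$ is closed. Both $N_k$ and $N_{k+1}$ divide $M_k$, so the angles occurring in $Z_k$ differ from those in $Z_{k+1}$ by at least $\pi/M_k$. Hence
\begin{equation}\label{eq:sep}
d(Z_k,Z_{k+1})\ge\sin r_k\,\sin(\pi/M_k)\ge r_k/M_k\ge c'\bar a_k .
\end{equation}

\paragraph*{Step 2:}
We construct $\mu$. Let $\chi:\R\to[0,1]$ be smooth, supported in $[-\frac1{20},\frac1{20}]$, and equal to $1$ on $[-\frac1{40},\frac1{40}]$. By mollifying an indicator function, choose a smooth $\psi_k:\Sn\to[0,1]$ which vanishes on $Z$, equals $1$ where $d(\cdot,Z)\ge k^{-3}$, and has $\|\psi_k\|_{C^j}\le C_jk^{3j}$. The constants $C_j$ do not depend on $Z$. Put
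\[
V(y)=\sum_{k\ge k_0}\Big[\frac c2\,\epsilon_kh_k\,\chi\Big(\frac{d(o,y)-r_k}{h_k}\Big)+2^{-k}\psi_k(y)\Big].
\]
On the support of the $k$th radial term we have $d(o,y)\ge h_k/2$. So by \eqref{eq:h}, the $k$th summand has $C^j$ norm $O(\epsilon_kk^{2j}+2^{-k}k^{3j})$. Thus $V$ is smooth, and Lemma \ref{lem:frechet} applies once $k_0$ is large. Let $\mu$ be the resulting measure. As $V\ge0$ vanishes exactly at $o$, we have $b(\mu)=\{o\}$. By \eqref{eq:h}, we also have $V=\frac c2\epsilon_kh_k$ on $Z_k$.

\paragraph*{Step 3:}
We compare the distances from a point $x\in G$ to the polygons. The function $g(r)=x_0\cos r+|\zeta|\sin r$ satisfies $c\le g'\le1$ on $[0,c/2]$. Every $z\in Z_j$ has $\langle x,z\rangle\le g(r_j)$, and $\langle x,o\rangle=g(0)$. A point $z_k\in Z_k$ nearest to $x$ has
\[
\langle x,z_k\rangle\ge g(r_k)-\frac{\pi^2r_k}{2N_k^2}\ge g(r_k)-\frac c2h_k .
\]
All of $Z$ lies within distance $\pi-c$ of $x$, and the derivative of $\arccos^2$ on $[-\cos c,1]$ lies between $-L$ and $-2$. Therefore
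\begin{align}
d^2(x,z)-d^2(x,z_k)&\ge ch_k&&\hbox{if $z=o$ or $z\in Z_j$, $j>k$,}\label{eq:inner}\\
d^2(x,z)-d^2(x,z_k)&\ge-L\,10^{k-j}h_j&&\hbox{if $z\in Z_j$, $j<k$.}\label{eq:outer}
\end{align}
For \eqref{eq:outer} we used $\langle x,z-z_k\rangle\le h_j+\dots+h_k\le10^{k-j}h_j$, which follows from \eqref{eq:h}.

\paragraph*{Step 4:}
We claim that, for large $k$ and all $x\in G$, every minimizer $y$ of $\Phi=d^2(x,\cdot)+V/\epsilon_k$ lies within $k^{-3}$ of $Z_k$. Comparison with $o$ gives $V(y)\le\pi^2\epsilon_k<2^{-k}$. So $d(y,z)<k^{-3}$ for some $z\in Z$, and $d^2(x,y)\ge d^2(x,z)-2\pi k^{-3}$.

If $z$ is as in \eqref{eq:inner}, then $\Phi(y)-\Phi(z_k)\ge\frac c2h_k-2\pi k^{-3}$, which is positive for large $k$ by \eqref{eq:h}. If $z$ is as in \eqref{eq:outer}, then $k^{-3}\le h_j/40$, so $V(y)\ge\frac c2\epsilon_jh_j$ and
\begin{align*}
\Phi(y)-\Phi(z_k)&\ge\frac c2K^{k-j}h_j-L\,10^{k-j}h_j-2\pi k^{-3}-\frac c2h_k\\
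&\ge\Big(\frac c2K^{k-j}-(L+2)10^{k-j}\Big)h_j>0 .
\end{align*}
Both cases contradict the minimality of $y$, so $z\in Z_k$ as claimed.

By \eqref{eq:path}, $\mu_{\epsilon_k}$ gives mass at least $\frac34$ to the $k^{-3}$-neighbourhood of $Z_k$. Any coupling of $\mu_{\epsilon_k}$ and $\mu_{\epsilon_{k+1}}$ thus carries mass at least $\frac12$ from this neighbourhood to that of $Z_{k+1}$. By \eqref{eq:sep},
\[
W_1(\mu_{\epsilon_k},\mu_{\epsilon_{k+1}})\ge\tfrac12(c'\bar a_k-2k^{-3})\ge a_k\quad\hbox{for large $k$.}\qedhere
\]
\end{proof}

\begin{corollary}[No rate of convergence]\label{cor:rate}
Let $X=\Sn$ with $n\ge2$, let $\m=\vol$, and let $\omega(\epsilon)>0$ tend to $0$ with $\epsilon$. Some nearly uniform $\mu$ with exactly one barycenter satisfies
\[
\limsup_{\epsilon\to0}W_1(\mu_\epsilon,B(\mu))/\omega(\epsilon)=\infty .
\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:l2} with $a_k=1/k$ and with $\epsilon_k$ so small that $\omega(\epsilon_k)\le k^{-2}$. For large $k$, one of $\mu_{\epsilon_k}$ and $\mu_{\epsilon_{k+1}}$ is at distance at least $1/(2k)$ from $B(\mu)$.
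\end{proof}

Next we consider the $W_1$-length
\[
\mathscr L(\epsilon)=\sup\Big\{\sum_iW_1(\mu_{\epsilon_i},\mu_{\epsilon_{i+1}}):1\ge\epsilon_1>\dots>\epsilon_I\ge\epsilon\Big\}.
\]
A bound on the quadratic variation does not by itself make this finite, and the upper bound below needs a separate argument.

\begin{theorem}[Growth of the length]\label{thm:length}
Let $\m=\vol$. For every $X$ and every $\mu\in P(X)$, we have $\mathscr L(\epsilon)=o(\sqrt{\log(1/\epsilon)})$ as $\epsilon\to0$. If $X=\Sn$ with $n\ge2$, and $\omega(\epsilon)>0$ tends to $0$ with $\epsilon$, then some nearly uniform $\mu$ with exactly one barycenter satisfies
\[
\limsup_{\epsilon\to0}\frac{\mathscr L(\epsilon)}{\omega(\epsilon)\sqrt{\log(1/\epsilon)}}=\infty .
\]
\end{theorem}
\begin{proof}
By uniform semiconcavity, $X$ is covered by finitely many coordinate balls $\Omega$ such that, on a slightly larger ball, $A|x|^2-d^2(x,y)$ is convex in $x$ for all $y$. Here $A$ is a constant. For fixed $s\ge1$, the function
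\[
\varphi(\tau,x)=A|x|^2-w_{s\tau}(x)=\max_y\{A|x|^2-d^2(x,y)-s\tau V(y)\}
\]
is jointly convex, nonincreasing in $\tau>0$, and Lipschitz in $x$ uniformly in $s$ and $\tau$. A mollification $\hat\varphi$ in both variables has the same properties. They give
\begin{gather*}
|\partial_\tau\nabla_x\hat\varphi|^2\le\partial_\tau^2\hat\varphi\cdot\Delta_x\hat\varphi,\qquad\int_\Omega\Delta_x\hat\varphi\,dx\le C,\\
\int_1^2\partial_\tau^2\hat\varphi\,d\tau\le-\partial_\tau\hat\varphi(1,x)\le2\big(\hat\varphi(\tfrac12,x)-\hat\varphi(1,x)\big),
\end{gather*}
where the derivatives are Euclidean and the second inequality comes from the divergence theorem. By Cauchy--Schwarz,
\[
\int_1^2\!\!\int_\Omega|\partial_\tau\nabla_x\hat\varphi|\,dx\,d\tau\le C\Big(\int_\Omega\big(\hat\varphi(\tfrac12,x)-\hat\varphi(1,x)\big)dx\Big)^{1/2}.
\]
Now remove the mollification. By upper semicontinuity of the subdifferential, $\nabla_x\hat\varphi(\tau,x)\to\nabla_x\varphi(\tau,x)$ whenever $\varphi(\tau,\cdot)$ is differentiable at $x$. Summing over the balls, we get, for all $s\le t_1<\dots<t_I\le2s$,
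\[
\sum_i\int|\nabla w_{t_{i+1}}-\nabla w_{t_i}|\,d\vol\le C\Big(\int(w_s-w_{s/2})\,d\vol\Big)^{1/2}.
\]
Let $\ell_k$ be the $W_1$-length of the path over $[2^{-k-1},2^{-k}]$. By \eqref{eq:path} and \eqref{eq:hinge}, the last inequality with $s=2^k$ yields $\sum_{k\ge0}\ell_k^2\le C\int w_\infty\,d\vol<\infty$. Hence $\sum_{k<M}\ell_k=o(\sqrt M)$, which is the upper bound.

For the example, take $\epsilon_k=K^{-k}$, and choose positive integers $k_j$ with $k_{j+1}\ge2k_j$ and $\omega(K^{-2k_j})\le4^{-j}$. Put $a_k=2^{-j}/\sqrt{k_j}$ for $k_j\le k<2k_j$, and $a_k=0$ otherwise. This sequence is square summable, so Theorem \ref{thm:l2} gives a measure with $\mathscr L(K^{-2k_j})\ge2^{-j}\sqrt{k_j}$ for all large $j$.
\end{proof}

The examples in Theorems \ref{thm:l2} and \ref{thm:length} do need two dimensions.

\begin{proposition}[Finite length on the circle]\label{prop:circle}
If $X=\R/2\pi\Z$ and $\m=\vol$, then $\mathscr L(\epsilon)\le\pi$ for all $\mu$ and $\epsilon$.
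\end{proposition}
\begin{proof}
Lift $V$ to $\R$, put $g(y)=y^2$, and let $\varphi_t$ be the convex envelope of $g+tV$ for $t>0$. The contact set $C_t=\{\varphi_t=g+tV\}$ is closed and periodic, and it contains the zeros of $V$. It decreases with $t$, because for $s<t$ the function $g+sV$ is a convex combination of $g$ and $g+tV$.

Let $I_t$ denote linear interpolation across the gaps of $C_t$. Then $\varphi_s\le I_tg+sI_tV$ for all $s>0$, with equality at $s=t$. Also, $\varphi_t(y)$ is concave and bounded as a function of $t$. So for almost every $t$ we have $\partial_t\varphi_t=I_tV$, that is, $\partial_t(\varphi_t/t)=-I_tg/t^2$. Integrating gives
\[
\varphi_t=\int_1^\infty I_{ts}g\,\frac{ds}{s^2}.
\]
Let $y_t^-\le y\le y_t^+$ be the points of $C_t$ nearest to $y$ on either side. Then $y_t^-+y_t^+$ is a subgradient of the convex function $I_tg$ at $y$. Its variation in $t$ is at most $2\pi$, since the intervals $[y_t^-,y_t^+]$ increase and have length at most $2\pi$. Consequently
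\[
\Xi_t(y)=\frac12\int_1^\infty(y_{ts}^-+y_{ts}^+)\frac{ds}{s^2}\in\frac12\partial\varphi_t(y)
\]
has variation at most $\pi$ in $t$.

The lift of $T_t(x)$ minimizes $g(y)+tV(y)-2xy$. So $T_t$ and $\Xi_t$ are generalized inverses of one another, and both commute with translation by $2\pi$. Computing the area between two graphs in both ways, we find
\[
W_1(\mu_{1/s},\mu_{1/t})\le\frac1{2\pi}\int_0^{2\pi}|T_t-T_s|\,dx=\frac1{2\pi}\int_0^{2\pi}|\Xi_t-\Xi_s|\,dy .
\]
Summing over a partition completes the proof.
\end{proof}

Our last result shows how the variation depends on the reference measure.

\begin{theorem}[Other reference measures]\label{thm:rough}
Let $1\le p<\infty$ and $1<q\le\infty$, let $q'$ be the exponent conjugate to $q$, and put $\sigma=\max\{2,pq'\}$.
\begin{enumerate}
\item If $\m=\rho\,\vol$ with $\rho\in L^q(X)$, then for all $\mu$ and all decreasing sequences $\epsilon_k$,
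\[
\sum_kW_p^\sigma(\mu_{\epsilon_k},\mu_{\epsilon_{k+1}})\le\Lambda^2(N+1)D^\sigma\|\rho\|_q^{\sigma/p}.
\]
\item On $\Sn$ with $n\ge2$, for each $0<\sigma'<\sigma$ there are such an $\m$, a nearly uniform $\mu$, and $\epsilon_k\downarrow0$ with $\sum_kW_p^{\sigma'}(\mu_{\epsilon_k},\mu_{\epsilon_{k+1}})=\infty$.
\item On $\Sn$ with $n\ge1$, for each positive sequence $a_k\to0$ there are an absolutely continuous $\m$, a nearly uniform $\mu$, and $\epsilon_k\downarrow0$ with $W_1(\mu_{\epsilon_k},\mu_{\epsilon_{k+1}})\ge a_k$ for all large $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\delta_k=d(T_{1/\epsilon_k},T_{1/\epsilon_{k+1}})$. With norms taken with respect to $\vol$, H\"older's inequality gives
\[
W_p^\sigma(\mu_{\epsilon_k},\mu_{\epsilon_{k+1}})\le\|\rho\|_q^{\sigma/p}\|\delta_k\|_{\sigma}^\sigma\le\|\rho\|_q^{\sigma/p}D^{\sigma-2}\|\delta_k\|_2^2 .
\]
So the first claim follows from Lemma \ref{lem:energy}. When $\sigma=2$, the second claim follows from Theorem \ref{thm:l2}.

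For the remaining cases, take $h_j>0$ with $\sum h_j\le1$, and put $r_j=\sum_{i\ge j}h_i$. Let $S_k$ be the union of two closed caps about the north and south poles. Their radii are $(r_j,r_j)$ if $k=2j-1$, and $(r_{j+1},r_j)$ if $k=2j$. A point of latitude $\tau$ projects to the northern cap when $\tau>0$ in the first case, and when $\tau>h_j/2$ in the second. The two caps are more than distance $1$ apart, so the measures $\nu_k=(P_{S_k})_\#\m$ satisfy
\[
W_p^p(\nu_k,\nu_{k+1})\ge\m\{0<\tau<h_j/2\}\qquad(k=2j-1,\,2j).
\]
In both applications below the right side is positive. Lemma \ref{lem:nested}, with small enough $\eta_k$, then gives $\mu$ and $\epsilon_k$ with $W_p(\mu_{\epsilon_k},\mu_{\epsilon_{k+1}})\ge\frac12W_p(\nu_k,\nu_{k+1})$.

For the second claim with $\sigma=pq'$, choose $\gamma\in[0,1/q)$ with $\sigma'(1-\gamma)/p<1$; if $q=\infty$, take $\gamma=0$. Let $\rho$ be proportional to $|\tau|^{-\gamma}$, so that $\rho\in L^q$, and let $h_j$ be proportional to $1/(j\log^2(j+1))$. The band $\{0<\tau<h_j/2\}$ has mass comparable to $h_j^{1-\gamma}$, and $\sum h_j^{\sigma'(1-\gamma)/p}=\infty$.

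For the third claim, take $p=1$ and $h_j=2^{-j}$. The numbers $A_j=2\sup_{k\ge2j-1}a_k$ decrease to $0$. For all large $j$, spread the mass $A_j-A_{j+1}$ uniformly over $\{h_{j+1}/2<\tau<h_j/2\}$, and complete this to a probability measure $\m$ by adding a multiple of $\vol$. Then $\m\{0<\tau<h_j/2\}\ge A_j$ for large $j$, as required.
\end{proof}

We end with a comment on the role of curvature.

\begin{remark}[Curvature]
By Lemma \ref{lem:energy}, inequality \eqref{eq:main} holds on every closed manifold with $\Lambda^2(N+1)$ in place of $n+1$. We do not claim that this constant is sharp when $\kappa>0$, and our lower bounds for the path are proved only on round spheres. In the proof of the lemma, a Ricci lower bound suffices to control the gradients $\nabla w_t$, and the sectional curvature bound enters the constant only through \eqref{eq:hinge}. We do not know whether \eqref{eq:main} holds when only the Ricci curvature is nonnegative.
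\end{remark}

\end{document}
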